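# Efficient, Pareto improving changes: a short proof of Yun's theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yun (2004) studied two programs for finding an efficient, Pareto improving local change when there are finitely many linear criteria and the feasible changes form a closed convex cone in $R^l$. We give a short, self-contained proof of his main theorem, of its converse and of his duality theorem, the last for strictly positive weights as in the original. All three follow from one description of the direction found by the first program: it is the longest feasible vector lying in certain balls. The proof uses no multiplier rule, separation or minimax theorem, polar cone, or calculus of normal cones.

keywords: Pareto improvement, efficient direction, Nash product
JEL Classification: C61, C78, D51

## 1 Introduction

Suppose that $n$ parties, each holding a veto, consider a small joint move away from the status quo. They want to know whether some move helps everybody. If one does, they want a move that cannot be bettered for all of them by another of the same size. Yun [11] answers both questions with either of two programs.

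The feasible changes form a non-empty, closed convex cone $K$ in $R^l$. Party $i$ gains $v_i\cdot d$ from the change $d$, where $v_1,\dots,v_n$ are arbitrary vectors in $R^l$. Call $d\in K$ *Pareto improving* if every gain is positive. Such a $d$ is *efficient* if no $x\in K$ with $|x|=|d|$ has $v_i\cdot x>v_i\cdot d$ for all $i$.

Let $\Delta$ be the unit simplex in $R^n$, $\Delta^\circ$ the set of its strictly positive points, $D$ the closed unit ball in $R^l$, and $\pi_K$ the nearest point map onto $K$. For a strictly positive $c\in R^n$ (written $c\gg0$) and $\lambda\in\Delta$, put

$$w(c,\lambda)=\sum_i\lambda_ic_iv_i,\qquad p(c,\lambda)=\pi_K\,w(c,\lambda).$$

**Program 1.** Given $c\gg0$, minimize $|p(c,\lambda)|$ over $\lambda\in\Delta$.

**Program 2.** Given $\lambda\in\Delta^\circ$, maximize $\prod_i(v_i\cdot d)^{\lambda_i}$ over those $d\in K\cap D$ with $v_i\cdot d\ge0$, all $i$.

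Yun's main theorem says that each program detects whether a Pareto improvement exists and, if so, finds an efficient one. His converse says that Program 1 reaches every efficient, Pareto improving change. His duality theorem matches the two programs when the weights are strictly positive. We prove these as Theorems 3, 4 and 7, keeping his numbers and his generality.

Say that $d\in K$ is *$c$-acceptable* if

$$c_iv_i\cdot d\ge|d|^2,\quad\text{all } i.$$

Geometrically, $d$ lies in each ball having a segment $[0,c_iv_i]$ as a diameter. We show that Program 1 finds the unique longest $c$-acceptable change, and the main theorem can be read off from this. For the converse and the duality, we choose $c$ so that the given change lies on the boundary of every ball, and then compare lengths.

For example, let $K=R^2$, $v_1=(4,0)$, $v_2=(0,3)$ and $c=(1,1)$. The two discs overlap in a lens with tips at $0$ and $v=(\frac{36}{25},\frac{48}{25})$. The far tip $v$ is also the shortest vector in the segment $[v_1,v_2]$, reached at $\lambda=(\frac9{25},\frac{16}{25})$. With these exponents, Program 2 selects $(\frac35,\frac45)=v/|v|$.

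Yun's proof twice cites a multiplier rule for Pareto optima. It also uses the orthogonal decomposition along $K$ and its polar, and a sum rule for normal cones whose qualification condition must be checked. None of these is needed here. In particular, the converse follows from the same two lemmas as the main theorem, so its multipliers require no separate existence argument.

The closest other work on Program 1 is by Attouch, Garrigos and Goudou [1], who treat nonsmooth criteria in Hilbert space. Their Proposition 1.7 gives the inequality of our Lemma 2, using a nearest point of a convex hull plus a normal cone, followed by Moreau's decomposition. Their Theorem 1.9 obtains a max–min description of the direction from a minimax theorem, and they credit the smooth case to Cornet. Our description by balls is a rescaled form of that description. For $K=R^l$, the direction is that of Mukai [8], Fliege and Svaiter [5] and Désidéri [3], and the familiar nearest point proof of Lemma 2 is as short as ours. Also for $K=R^l$, Navon et al. [10] and Zhao [12] characterize the Nash product direction, and Hu, Ho and Yu [6] place both directions in one family by Fenchel duality.

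The individual devices below are old. Perturbing an optimal mixture and passing to the limit in the best response is a standard step in proofs of the minimax theorem [4, Chapter VI]. Weighting by reciprocal gains is used by Yun and is familiar from Tchebycheff scalarization [2]. The derivative in the proof of Theorem 7 is Nash's tangent argument [9]. What we contribute is the shorter route through Yun's results, which needs only the elementary facts below.

### 1.1 Mathematical Preliminaries

Let $p=\pi_Kw$. The nearest point in a convex set satisfies the obtuse angle inequality $(w-p)\cdot(y-p)\le0$ for all $y\in K$. Taking $y=p+x$ with $x\in K$, and then $y=0$, gives

$$w\cdot x\le p\cdot x\quad\text{for all }x\in K,\qquad\text{and}\qquad w\cdot p=|p|^2.\tag{1}$$

If also $p'=\pi_Kw'$, then (1) gives $|p-p'|^2\le(w-w')\cdot(p-p')$. Hence $|p-p'|\le|w-w'|$ and $\pi_K$ is continuous. Both programs therefore have solutions, by compactness.

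Since $K$ is a cone, $p(\sigma c,\lambda)=\sigma p(c,\lambda)$ for $\sigma>0$. We write $x\propto y$ when $x$ is a positive multiple of $y$.

## 2 Main Results

Fix $c\gg0$. The first lemma bounds the length of an acceptable change, and the second shows that the bound is attained.

**Lemma 1** *If $d$ is $c$-acceptable and $\lambda\in\Delta$, then $|d|\le|p(c,\lambda)|$, with equality only if $d=p(c,\lambda)$.*

**Proof.** Let $p=p(c,\lambda)$. By (1), $p\cdot d\ge\sum_i\lambda_ic_iv_i\cdot d\ge|d|^2$. Thus $|p-d|^2\le|p|^2-|d|^2$. ■

**Lemma 2** *If $\lambda$ solves Program 1, then $p(c,\lambda)$ is $c$-acceptable.*

**Proof.** Write $w=w(c,\lambda)$ and $p=\pi_Kw$. Fix $i$, and for $0<t\le1$ let $p_t=\pi_K\big((1-t)w+tc_iv_i\big)$. Optimality of $\lambda$ gives $|p|\le|p_t|$, so by (1), $w\cdot p_t\le p\cdot p_t\le|p_t|^2$. By (1) again,

$$|p_t|^2=(1-t)\,w\cdot p_t+t\,c_iv_i\cdot p_t\le(1-t)|p_t|^2+t\,c_iv_i\cdot p_t .$$

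Hence $c_iv_i\cdot p_t\ge|p_t|^2$. Let $t\to0$. ■

Thus every solution of Program 1 yields the same vector, *the unique longest $c$-acceptable change.*

**Theorem 3** *(a) Let $\lambda$ solve Program 1 and let $v=p(c,\lambda)$. A Pareto improving change exists if and only if $v\ne0$. In that case $v$ is Pareto improving and efficient.*

*(b) Let $d$ solve Program 2. If the optimal value is positive, $d$ is non-zero, Pareto improving and efficient. If it is zero, no change is Pareto improving, and $0$ is a solution.*

**Proof.** (a) A non-zero acceptable change is Pareto improving, and a Pareto improving change becomes acceptable when multiplied by a small positive number. Since $v$ is the longest acceptable change, it is non-zero exactly when an improvement exists, and it is then itself improving. If $x\in K$ has $|x|=|v|$ and $v_i\cdot x\ge v_i\cdot v$ for all $i$, then $x$ is acceptable and as long as $v$, so $x=v$. Hence $v$ is efficient.

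(b) The product is positive exactly at the improving changes, and any such change can be scaled into $D$. So the value is zero exactly when none exists, and $0$ then attains it. If the value is positive, $d$ is improving and hence non-zero. A change of the same length that is better for everyone would raise the product, so $d$ is efficient. ■

The converse comes from running Program 1 in suitable units.

**Theorem 4** *A non-zero $v\in K$ is Pareto improving and efficient if and only if, for some $c\gg0$ and $\lambda\in\Delta$,*

$$v=p(c,\lambda)\qquad\text{and}\qquad c_1v_1\cdot v=\dots=c_nv_n\cdot v.\tag{2}$$

*Whenever (2) holds, $\lambda$ solves Program 1 for $c$. If moreover $\lambda\in\Delta^\circ$, then $v/|v|$ is the only solution of Program 2 for $\lambda$.*

**Proof.** Let $v$ be improving and efficient. Put $c_i=|v|^2/(v_i\cdot v)$, so that $c_iv_i\cdot v=|v|^2$ for all $i$. Let $\lambda$ solve Program 1 for this $c$, and let $p=p(c,\lambda)$. If $|p|>|v|$, then by Lemma 2 the change $x=(|v|/|p|)\,p$, which has length $|v|$, satisfies

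$$c_iv_i\cdot x\ge|v||p|>|v|^2=c_iv_i\cdot v,\quad\text{all }i.$$

This contradicts efficiency. So $|p|\le|v|$, and Lemma 1 gives $p=v$.

Conversely, assume (2). By (1), the common value in (2) is $w(c,\lambda)\cdot v=|v|^2$. So $v$ is acceptable, and Lemma 1 gives $|p(c,\mu)|\ge|v|$ for all $\mu\in\Delta$. Thus $\lambda$ solves Program 1, and $v$ is improving and efficient by Theorem 3.

Finally, let $\lambda\in\Delta^\circ$ and let $x$ be feasible in Program 2. The arithmetic–geometric mean inequality and (1) give

$$\prod_i(c_iv_i\cdot x)^{\lambda_i}\le w(c,\lambda)\cdot x\le v\cdot x\le|v|.$$

The left side is a fixed positive multiple of the objective. It equals $|v|$ at the feasible point $x=v/|v|$, and the last inequality is strict at every other point of $D$. ■

Yun's egalitarian and utilitarian interpretation (compare Myerson [7]) follows. We add the word "positive" to his statement; Section 3.2 shows why.

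**Corollary 5** *A unit vector $d\in K$ is Pareto improving and efficient if and only if, for some $c\gg0$ and $\lambda\in\Delta$, the numbers $c_iv_i\cdot d$ have a common positive value and $d$ maximizes $w(c,\lambda)\cdot x$ over $x\in K\cap D$.*

**Proof.** For necessity, take $c$ and $\lambda$ from Theorem 4. The common value is $1$, and $w(c,\lambda)\cdot x\le d\cdot x\le1$ on $K\cap D$. For sufficiency, $d$ is improving, and a unit change that is better for everyone would raise $w(c,\lambda)\cdot x$. ■

### 2.1 Share ratios

A Pareto improving change $d$ *generates* the share ratios $s\in\Delta^\circ$ given by $s_i=v_i\cdot d/\sum_jv_j\cdot d$. Write $1/s$ for $(1/s_1,\dots,1/s_n)$.

**Lemma 6** *An efficient, Pareto improving $d$ generates $s\in\Delta^\circ$ if and only if, for some $\lambda\in\Delta$, the vector $v=p(1/s,\lambda)$ satisfies $d\propto v$ and $v_i\cdot v=s_i|v|^2$, all $i$.*

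**Proof.** Sufficiency is immediate. For necessity, Theorem 4 gives $d=p(c,\lambda)$ with $c_iv_i\cdot d=|d|^2$ for all $i$. Then $1/s=\sigma c$ for some $\sigma>0$. So $v=\sigma d$ and $v_i\cdot v/s_i=\sigma^2|d|^2=|v|^2$. ■

**Theorem 7** *Let $s,\lambda\in\Delta^\circ$ and $v=p(1/s,\lambda)$.*

*(a) If $\lambda$ solves Program 1 for $c=1/s$ and $v\ne0$, then Program 2 for $\lambda$ has exactly one solution $d$, and $d$ generates $s$.*

*(b) If Program 2 for $\lambda$ has a Pareto improving solution $d$ generating $s$, then $\lambda$ solves Program 1 for $c=1/s$.*

*In either case $d\propto v$.*

**Proof.** (a) By Lemma 2, each number $v_i\cdot v/s_i$ is at least $|v|^2$. By (1), their $\lambda$-weighted average is $|v|^2$. The weights are positive, so all these numbers equal $|v|^2$. Thus $v$ generates $s$ and satisfies (2), and Theorem 4 applies.

(b) The objective is homogeneous of degree one, so $|d|=1$. Put $c_i=1/(v_i\cdot d)$ and $p=p(c,\lambda)$. Then $d$ is $c$-acceptable, and Lemma 1 gives $|p|\ge1$. Let $x=p/|p|$. For small $t\ge0$, the change $(1-t)d+tx$ is feasible in Program 2 and improving. The logarithm of the objective cannot increase along this path, so by (1),

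$$0\ge\frac{d}{dt}\Big|_{t=0}\sum_i\lambda_i\ln\big(1-t+t\,c_iv_i\cdot x\big)=w(c,\lambda)\cdot x-1=|p|-1.$$

By Lemma 1, $p=d$ and $\lambda$ solves Program 1 for $c$. Since $1/s\propto c$, it also solves Program 1 for $1/s$, and $v\propto d$. ■

## 3 Applications and Examples

### 3.1 An exchange process

Let $n$ traders have unit utility gradients $V_1,\dots,V_n$, not all equal, with mean $\overline V$. The feasible trades are $K=\{(z_1,\dots,z_n)\mid\sum_iz_i=0\}$, and $v_i$ has $V_i$ in block $i$ and zeros elsewhere. The M70 process discussed in [11] uses the trade $z_i=V_i-\overline V$, that is, $z=\pi_K\sum_iv_i$.

Since $|\overline V|<1$, each gain $v_i\cdot z=1-V_i\cdot\overline V$ is positive. By (1), the gains sum to $|z|^2$. So (2) holds for $z$ with $\lambda_i=1/c_i=v_i\cdot z/|z|^2$, and Theorem 4 recovers Yun's observation that this trade is efficient and Pareto improving.

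### 3.2 Two boundary cases

Program 2, whose exponents are strictly positive, can miss an efficient direction. Take $K=R^2$, $v_1=(1,0)$ and $v_2=(1,1)$. The change $d=(1,0)$ is improving, and it is efficient because it is party 1's best unit change. If $d$ solved Program 2, Theorem 7 would make it a combination of $v_1$ and $v_2$ with both coefficients positive, which it is not. So the statement in the introduction of [11] that either program reaches every efficient, improving direction holds only for Program 1. The three theorems are unaffected.

Positivity cannot be omitted from Corollary 5. Take $K=R^2$, $v_1=-v_2=(1,0)$, $c=(1,1)$ and $\lambda=(\frac12,\frac12)$. The change $d=(0,1)$ equalizes the gains and maximizes their weighted sum, yet both gains are zero.
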